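# A Short Proof of the Throughput Bound for Selfish Stations in Distributed Opportunistic Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Distributed Opportunistic Scheduling (DOS), each station sets its own access probability and rate threshold, and may be tempted to set them selfishly. Banchs, García-Saavedra, Serrano and Widmer designed the DOC algorithm to remove this temptation. Their main theorem states that a station whose competitors run DOC cannot, with any time-varying configuration, obtain a long-run throughput above the one it has in the steady state of an all-DOC network. We give a simpler, self-contained proof in the same model. It consists of three elementary inequalities about a single control interval and one summation, stopped at the last interval in which the selfish station exceeded its share. It needs neither symmetry among the honest stations nor a proof that their control signals stay bounded, and it works for every positive integral gain and every initial state. The argument also covers coalitions that leave at least one station honest. For i.i.d. channel observations, it gives an almost sure bound when the controllers use measured channel times. Convergence of the all-DOC network to its steady state is a separate question that we do not address.**

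## I. Introduction

Distributed Opportunistic Scheduling (DOS) lets wireless stations exploit channel fluctuations without a central scheduler [1]. A station that wins a random access contention observes its channel and transmits only if the available rate reaches a threshold. Since the access probability and the threshold are under the station's own control, it can change them to take resources from the others.

Banchs *et al.* [2] proposed the DOC algorithm as a defense. Each honest station runs a proportional-integral (PI) controller that makes it contend harder when others receive more *channel time* than it does. The main result of that paper, its Theorem 5, says that no strategy of a single selfish station $k$ yields more long-run throughput than $r_k^*$, the throughput of $k$ at the operating point of an honest network. The equilibrium claims for DOC are derived from this result, and it is the one we prove here.

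The closest earlier work is the proof in [2]. It first argues that each control signal is confined to a bounded range. It then takes all honest stations to have the same channel time and combines the summed controller equation with a design constraint. Finally, it converts channel time into throughput by appealing to an earlier theorem on the optimal configuration. We keep two of its ideas: the integrator records past excesses, and the error signal obeys that design constraint. Our proof differs in the following ways:

1) We use the control signals at one instant only, where their bound is immediate, while [2] needs them bounded at all times. Its upper limit is the signal that gives access probability one. No finite signal does so, and that step therefore needs a further argument, which we avoid.
2) We add up the honest stations' error signals, so that their mutual differences cancel, while [2] assumes that these differences are zero. Unequal initial states then cost no extra work.
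3) We convert channel time into throughput with one inequality, while [2] goes through its analysis of the proportionally fair configuration.

Several ingredients have precedents. Lemma 1 is the usual verification of the optimal stopping threshold of [1]. The symmetric steady state case of Lemma 2 appears in [2, Eqs. (27)–(30)], and in [3, Eq. (9)] for a related 802.11 algorithm. Our summation is a variant of the separation argument for Smale's strategies in the repeated prisoner's dilemma [4], [5, Lemma 2.3], which is related to Blackwell's approachability [6]. No result of these papers is assumed below. Numbering and comparisons refer to the 2011 arXiv text of [2]; we have not examined the proofs in its journal version or in the appendix of [3].

Section II recalls the model and the algorithm. Section III proves the three inequalities and checks that $r_k^*$ is the steady state throughput. Section IV proves the main theorem and its extensions, and Section V concludes.

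## II. System Model and DOC Algorithm

This section only collects definitions from [2].

### A. System Model

There are $N\ge2$ stations. In each mini slot, of duration $\tau>0$, station $j$ contends with probability $p_j\in[0,1]$, and it succeeds if nobody else contends. It then observes a rate $R_j\ge0$, with $0<\mathbb E R_j<\infty$, and transmits for a time $\mathcal T>0$ if $R_j$ is at least its threshold $\bar R_j$. The mean holding time and the mean number of bits per success are¹

$$T_j=\tau+\mathcal T\Pr(R_j\ge\bar R_j),\qquad l_j=\mathcal T\,\mathbb E\big[R_j\mathbf 1_{\{R_j\ge\bar R_j\}}\big].$$

Each success is charged its holding time plus an overhead $(e-1)\tau$. The mean charge is

$$c_j=T_j+(e-1)\tau\ \le\ c:=\mathcal T+e\tau .$$

The success probabilities and the mean time between the starts of consecutive mini slots are

$$p_{s,j}=p_j\prod_{i\ne j}(1-p_i),\qquad p_s=\sum_jp_{s,j},\qquad L=\sum_jp_{s,j}T_j+(1-p_s)\tau\ \ge\ \tau .$$

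Stations choose their configurations anew in each interval $\Theta=1,2,\dots$, of length $T_{total}$. As in [2, Eqs. (1) and (48)], the throughput and the channel time of station $j$ in an interval are

$$r_j=\frac{p_{s,j}\,l_j}{L},\qquad t_j=T_{total}\,\frac{p_{s,j}\,c_j}{L}. \tag{1}$$

The fair share of channel time is $t^*=T_{total}/N$, and we write $D=Nt^*-\sum_jt_j$.

¹ Eq. (5) of [2] has $T_j$ in place of $\mathcal T$ in $l_j$. We read this as a misprint: a transmission lasts $\mathcal T$, and the threshold equation (18) of [2] corresponds to the formula given here.

### B. DOC Algorithm

A station that runs DOC is called *honest*. An honest station $i$ uses the threshold $\bar R_i^*$ given by

$$\mathcal T\,\mathbb E\,(R_i-\bar R_i^*)^+=e\tau\bar R_i^* . \tag{2}$$

There is exactly one solution, and it is positive, since the left side is continuous, nonincreasing in the threshold and positive at zero. With $l_k^*$ and $c_k^*$ denoting the values of $l_k$ and $c_k$ at $\bar R_k^*$, the benchmark throughput [2, Eq. (14)] is

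$$r_k^*=\frac{l_k^*}{Nc_k^*}.$$

At the end of an interval, an honest station computes the error signal

$$E_i=\sum_j(t_j-t_i)-F_i, \tag{3}$$

where

$$F_i=\begin{cases}\min\big((N-1)D,\ D/N\big), & p_i>p_i^{min},\\ \min\big((N-1)D,\ -D/N,\ (N-1)\Delta\big), & p_i\le p_i^{min}.\end{cases} \tag{4}$$

Here $\mathbf p^{min}$ minimizes $D$ over the configurations with thresholds $\bar R_j^*$ and equal channel times, and $\Delta$ is the minimum. The station updates its control signal $P_i$ and its access probability by

$$P_i(n+1)=P_i(1)+K_PE_i(n)+K_I\sum_{\Theta=1}^{n-1}E_i(\Theta),\qquad p_i=\frac{P_i^+}{c_i+P_i^+}. \tag{5}$$

We allow any $K_I>0$, any $K_P$ and any initial values $P_i(1)$. The positive part only makes $p_i$ well defined should $P_i$ become negative.

Since $0\le t_j\le T_{total}\,c/\tau$, there is a constant $E_{max}$ with $|E_i|\le E_{max}$ for all configurations. Hence Eq. (5) gives

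$$K_I\sum_{\Theta=1}^{n}E_i(\Theta)\le P_i(n)+b\qquad(n\ge1), \tag{6}$$

with $b=\max_i|P_i(1)|+(|K_P|+2K_I)E_{max}$. The same holds if the sum in Eq. (5) runs to $n$, so both conventions in [2, Eqs. (39) and (75)] are covered.

## III. DOC Analysis

### A. Single interval analysis

The following three lemmas concern one interval, in which station $k$ uses an arbitrary configuration. The first shows that extra throughput requires extra channel time.

**Lemma 1.** *We have $r_k^*=\bar R_k^*/N$ and $r_k/r_k^*\le t_k/t^*$, with equality if $\bar R_k=\bar R_k^*$.*

*Proof:* By Eq. (2),

$$l_k-\bar R_k^*c_k=\mathcal T\,\mathbb E\big[(R_k-\bar R_k^*)\mathbf 1_{\{R_k\ge\bar R_k\}}\big]-e\tau\bar R_k^*\le0,$$

with equality if $\bar R_k=\bar R_k^*$. Both claims follow, since $r_k=(t_k/t^*)\,l_k/(Nc_k)$ by Eq. (1). ∎

The second shows that extra channel time is registered by the honest stations taken together.

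**Lemma 2.** *If all stations other than $k$ are honest, then $\sum_{i\ne k}E_i\ge N(t_k-t^*)$.*

*Proof:* By Eq. (4), $F_i\le D/N$ when $D\ge0$ and $F_i\le(N-1)D$ when $D<0$. In both cases $F_i\le D/(N-1)$. When we sum Eq. (3) over $i\ne k$, the differences between honest stations cancel, so

$$\sum_{i\ne k}E_i\ \ge\ \sum_{i\ne k}(t_k-t_i)-D\ =\ N(t_k-t^*). \qquad ∎$$

The third shows that extra channel time is available only while every honest control signal is below $M:=Nc^2/\tau$.

**Lemma 3.** *If $t_k>t^*$, then $P_i<M$ for every honest station $i\ne k$.*

*Proof:* Suppose $P_i\ge M$. Station $k$ succeeds only when $i$ is silent, so $p_{s,k}\le1-p_i\le c/M$ by Eq. (5). Then $t_k/t^*=Np_{s,k}c_k/L\le Nc^2/(M\tau)=1$. ∎

### B. Steady state analysis

As in [2, Eq. (37)], a *steady state* is a configuration of the all-DOC network with $E_i=0$ for all $i$. By Eq. (5), a network started in a steady state stays there. The next theorem, a counterpart of [2, Theorem 3], confirms the meaning of $r_k^*$. The proof of the throughput bound does not use it.

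**Theorem 1.** *A steady state exists, and in every steady state $r_k=r_k^*$ for all $k$.*

*Proof:* When all stations are honest, Eqs. (1) and (5) give

$$t_j=\frac{T_{total}\prod_i(1-p_i)}{L}\,P_j^+,\qquad D=\frac{T_{total}\,\tau}{L}\,(1-ep_s).$$

Equal positive channel times thus correspond to a common signal $P_j=x>0$. On this ray $D$ is continuous, and it tends to its largest possible value $T_{total}$ at both ends. At the point where $\sum_jp_j=1$, the weighted AM–GM inequality gives

$$p_s\ge\prod_i(1-p_i)^{1-p_i}>\prod_ie^{-p_i}=1/e,$$

so $D<0$ there. Hence $\mathbf p^{min}$ corresponds to some $x^{min}>0$, and $D=0$ at some $x>x^{min}$. At that point all $F_i$ and $E_i$ vanish.

Now take any steady state. Lemma 2 gives $t_k\le t^*$ for all $k$, so $D\ge0$. Suppose $D>0$. Then $F_i$ is positive if $P_i>x^{min}$ and negative otherwise. But $F_i=\sum_j(t_j-t_i)$ is nonpositive for the station with the largest signal and nonnegative for the one with the smallest. This gives $\max_iP_i\le x^{min}<\min_iP_i$, which is impossible. So $D=0$, every $t_k$ equals $t^*$, and Lemma 1 gives $r_k=r_k^*$. ∎

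## IV. Game Theoretic Analysis

As in [2], the game is infinitely repeated and the utility of a station is its long-run average throughput. We take the upper limit of the averages, which is the choice most favorable to a selfish station.

### A. Single selfish station

We can now prove Theorem 5 of [2], with an explicit error term. The bound holds for every sequence of configurations, so it does not matter how the selfish station chooses them.

**Theorem 2.** *In the model of Section II, let station $k$ use arbitrary configurations $p_k(\Theta),\bar R_k(\Theta)$, and let all other stations run DOC. Then, for every $n\ge1$,*

$$\frac1n\sum_{\Theta=1}^nr_k(\Theta)\le r_k^*\Big(1+\frac Cn\Big),\qquad C=\frac{M+b}{K_I\,t^*}.$$

*In particular, the long-run throughput of station $k$ is at most $r_k^*$.*

*Proof:* By Lemma 1, it suffices to show that $\sum_{\Theta\le n}(t_k(\Theta)-t^*)\le Ct^*$. This is clear if no term is positive. Otherwise, let $h\le n$ be the last interval with $t_k(h)>t^*$. Using in turn the choice of $h$, Lemma 2, Eq. (6), and Lemma 3 at interval $h$,

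$$\begin{aligned}\sum_{\Theta\le n}\big(t_k(\Theta)-t^*\big)&\le\sum_{\Theta\le h}\big(t_k(\Theta)-t^*\big)\le\frac1N\sum_{i\ne k}\sum_{\Theta\le h}E_i(\Theta)\\&\le\frac1N\sum_{i\ne k}\frac{P_i(h)+b}{K_I}\le\frac{M+b}{K_I}. \qquad ∎\end{aligned} \tag{7}$$

A finite previous history changes only the constant $b$ in Eq. (6), so the long-run bound holds in every subgame. Together with Theorem 1, this gives the following.

**Corollary 1.** *All-DOC is a Nash equilibrium of the game started in a steady state. More generally, it is a Nash equilibrium of every subgame in which honest play gives each station $k$ the long-run throughput $r_k^*$.*

*Proof:* Station $k$ obtains $r_k^*$ by following DOC, and at most $r_k^*$ by deviating. ∎

The subgame perfection statement in [2, Theorem 6] takes the condition of this corollary to hold after every history, following a local stability analysis. We make no claim about that convergence, and Theorem 2 does not depend on it.

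### B. Multiple selfish stations

The same chain of inequalities proves Theorem 7 of [2].

**Theorem 3.** *In the model of Section II, let a set $S$ of $m$ stations, $1\le m\le N-1$, use arbitrary configurations, and let the others run DOC. Write $t_S=\sum_{k\in S}t_k$. Then, for every $n\ge1$,*

$$\frac1n\sum_{\Theta\le n}\sum_{k\in S}\frac{r_k(\Theta)}{r_k^*}\ \le\ \frac1n\sum_{\Theta\le n}\frac{t_S(\Theta)}{t^*}\ \le\ m+\frac Cn .$$

*Proof:* The first inequality is Lemma 1. Since $1/N\le m/(N-m)\le N-1$, the two cases in the proof of Lemma 2 give $F_i\le mD/(N-m)$. Therefore

$$\sum_{i\notin S}E_i\ \ge\ \sum_{i\notin S}\sum_{k\in S}(t_k-t_i)-mD\ =\ N(t_S-mt^*).$$

If $t_S>mt^*$, then some $k\in S$ has $t_k>t^*$, and Lemma 3 gives $P_i<M$ for all $i\notin S$. Thus the proof of Theorem 2 applies with $t_S-mt^*$ in place of $t_k-t^*$ and with sums over $i\notin S$. ∎

In the long run, then, a member of a coalition can exceed its benchmark only at the expense of another member.

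### C. Measured channel times

Eq. (1) describes mean values, whereas an implementation counts actual contentions [2, Eq. (21)]. We finally show that the bound survives the resulting noise.

Assign each mini slot, with any transmission that follows it, to the interval in which it starts. Let $t_j(\Theta)$ now count $e\tau$ for each success of $j$ in that interval and a further $\mathcal T$ for each transmission. The honest stations observe these values exactly and use them in Eqs. (3)–(5). In each mini slot, honest station $i$ contends with probability $p_i(\Theta)$, given the past and the other stations' decisions in that slot. Station $k$ may use any causal rule for contending and transmitting.

**Theorem 4.** *In this model, let all stations other than $k$ run DOC, and let the rates $R^{(1)},R^{(2)},\dots$ that $k$ observes at its successes be i.i.d. copies of $R_k$. If $B(n)$ is the number of bits that $k$ sends in the first $n$ intervals, then almost surely*

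$$\limsup_{n\to\infty}\frac{B(n)}{nT_{total}}\le r_k^* .$$

*Proof:* At most $J=\lceil T_{total}/\tau\rceil$ mini slots start in an interval, so $t_j\le Jc$ and Eq. (6) holds with a suitable $b$. Lemma 2 uses only Eqs. (3) and (4), so it also holds.

Let $\bar t(\Theta)$ be the conditional mean of $t_k(\Theta)$ given the earlier intervals. Then $\bar t(\Theta)\le Jc\,(1-p_i(\Theta))$ for all $i\ne k$. As in Lemma 3, $\bar t(\Theta)>t^*$ forces $P_i(\Theta)<M':=Jc^2/t^*$.

The martingale $Z(n)=\sum_{\Theta\le n}(t_k(\Theta)-\bar t(\Theta))$ has bounded increments. By the strong law for such martingales, $Z(n)/n\to0$ almost surely, and hence $\max_{h\le n}|Z(h)|=o(n)$. Let $h\le n$ be the last interval with $\bar t(h)>t^*$, or $h=0$ if there is none. Bounding the first $h$ terms as in Eq. (7), we get

$$\sum_{\Theta\le n}\big(t_k(\Theta)-t^*\big)\le\frac{M'+b}{K_I}+Z(n)-Z(h)=o(n).$$

At the $v$-th success of $k$, the bits sent minus $\bar R_k^*$ times the channel time charged is at most

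$$X_v=\mathcal T\,(R^{(v)}-\bar R_k^*)^+-e\tau\bar R_k^*,$$

whether or not $k$ transmits. The $X_v$ are i.i.d. and have mean zero by Eq. (2). By the strong law of large numbers, their first $Jn$ partial sums are almost surely $o(n)$, uniformly. Therefore

$$B(n)\le\bar R_k^*\,nt^*+o(n)=nT_{total}\,r_k^*+o(n). \qquad ∎$$

Here $r_k^*$ is still the benchmark of Section II. We do not claim that a noisy honest network attains it exactly.

## V. Conclusions

The throughput bound for DOC follows from three facts. Extra throughput requires extra channel time. Extra channel time accumulates in the sum of the honest integrators. A single large honest control signal prevents any further excess. Stopping the sum at the last interval with an excess combines them in one chain of inequalities, with no symmetry assumption and no analysis of the controllers' trajectories. The proof also shows that the bound is independent of stability: it holds for every positive integral gain, however the controller is otherwise tuned.
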